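# Bulk Correlation Length of Random Isometric Tensor Network States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional isometric tensor network states with independent Haar-random tensors have a known average correlation length $\xi_{\rm 2D}$. It is obtained by separating two subsystems at a fixed distance from the orthogonality hypersurface. We ask what happens far from that hypersurface, where almost all sites of a large lattice lie. We consider subsystems of fixed shape whose distance from the hypersurface exceeds a constant multiple of their separation, and we quantify correlations by the squared Hilbert–Schmidt norm. Along the lattice axes and in all directions outside the causal cone of the sequential generation, we find the average correlation length in closed form for all physical and bond dimensions $d,D\ge2$. It is always shorter than $\xi_{\rm 2D}$, by a factor that tends to two as $D\to\infty$. Thus $\xi_{\rm 2D}$ is a surface effect. Inside the causal cone we prove two-sided bounds, which show that the two lattice diagonals have different decay rates. For single sites and $d<D^2$, the results also hold for the von Neumann mutual information. The solution rests on an identification of the two-copy average with the heat-bath dynamics of an Ising chain in a magnetic field.

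## I. INTRODUCTION

Random tensor networks show what correlations look like in an area-law state that has not been fine-tuned. In two dimensions, exact answers are rare. Averaging over the tensors produces a planar spin model in a magnetic field, and such models are usually tractable only for large bond dimension [1, 2].

Isometric tensor network states (isoTNS) [3] are more accessible. They can be generated sequentially [4], and their local properties are those of a one-dimensional circuit of quantum channels [5]. Haag, Baccari, and Styliaris [6] drew the isometries from the Haar measure and computed an average correlation length $\xi_{\rm 2D}$ for subsystems that touch the orthogonality hypersurface. For other subsystems they proved an upper bound with the same length. Its prefactor depends on the distance from the hypersurface, which is held fixed as the separation grows.

In a large lattice, however, almost all pairs of sites with a given separation are much farther from the hypersurface than from each other. Do these pairs see the length $\xi_{\rm 2D}$?

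We show that they do not. For the Hilbert–Schmidt measure of Ref. [6], we compute the average correlation length that they do see, along the axes and in every direction outside the causal cone. Inside the cone we obtain bounds. To our knowledge, the bulk length of this ensemble has not been determined before.

The proof has two main ingredients. First, the two-copy average is a probabilistic cellular automaton that turns out to be reversible for all $d$ and $D$. Second, squared connected correlations, which involve four copies of the state, agree with the covariances of this automaton up to constant factors. We use no replica limit and never exchange an average with a logarithm.

Several tools are borrowed. Spin models for Haar averages are standard for unitary and noisy circuits [7, 8], as is the orthogonality of Pauli paths [9]. Glauber dynamics was recently found in the second moment of unitary brickwork circuits [10]. Automata with Markovian invariant measures, and the related solvable case of the triangular Ising model in a field, are classical subjects [11–13]. Our contribution is to show that random isoTNS belong to this solvable family and to transfer the solution to connected correlations.

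Section II fixes the setting, and Sec. III summarizes the results. Section IV reduces the problem to the automaton, which is analyzed in Sec. V. The longer proofs are in the appendices.

## II. PRELIMINARIES

### A. Tensor network states

We use the ensemble of Ref. [6]. Fix $d,D\ge2$ and write

$$q=D^2,\qquad Z=d^2q^2-1 .$$

A site $z=(i,j)$ with $i,j\ge1$ has *layer* $i+j$, *position* $i-j$, and *parents* $z_-=(i-1,j)$ and $z_+=(i,j-1)$. It carries the isometry

$$V_z=U_z(|0\rangle\otimes\cdot):\ \mathbb C^D\otimes\mathbb C^D\to\mathbb C^d\otimes\mathbb C^D\otimes\mathbb C^D ,$$

where the $U_z\in U(dq)$ are independent and Haar distributed. The isometry receives one bond from each parent. It emits a physical leg, a bond to the right, and a bond upward. The first row and the first column form the orthogonality hypersurface.

We call the points $(i,0)$ and $(0,j)$ with $i,j\geq1$ *seeds*. Each emits a single bond in the state $|0\rangle$. By Haar invariance, we may and do replace these states by independent Haar-random vectors. The reduced state of a set of physical legs involves only tensors to their lower left, so the upper and right ends of the lattice play no role.

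### B. Quantifying correlations

For disjoint, finite, nonempty sets of sites $A$ and $B$, let

$$N(A:B)=\|\varrho_{AB}-\varrho_A\otimes\varrho_B\|_2^2 ,$$

and let $I(A:B)$ be the von Neumann mutual information. On every leg we use the Weyl (generalized Pauli) basis. Its elements are orthogonal unitaries, and all but the identity are traceless. Then

$$N(A:B)=d^{-|A|-|B|}\sum_{P,P'}\big|\langle PP'\rangle-\langle P\rangle\langle P'\rangle\big|^2 ,\tag{1}$$

where $P$ and $P'$ run over products of Weyl operators on $A$ and $B$.

The letters $c$ and $C$ denote positive constants that depend only on $d$, $D$, and the shapes of $A$ and $B$, and never on their locations. We write $f\asymp g$ if $cg\le f\le Cg$.

## III. SUMMARY OF RESULTS

**Definition 1.** Let $R$ be the largest $\ell^1$ distance between a site of $A$ and a site of $B$. Let the *depth* $h$ be the smallest coordinate of any site of $A\cup B$. The subsystems lie *in the bulk* if

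$$h\ge(R+3)\log_d(2dD^2).$$

We displace $B$ relative to $A$ by $(x,y)$ and measure distance by $r=|x|+|y|$. The *causal cone* is the region $xy>0$.

### A. Results outside the causal cone

For $xy\le0$, which includes the horizontal separation studied in Ref. [6], subsystems in the bulk satisfy $\mathbb EN(A:B)\asymp e^{-r/\xi_{\rm bulk}}$ (Result 1). The length is given by

$$\boxed{\;4\cosh^2\!\Big(\frac1{2\xi_{\rm bulk}}\Big)=\frac{(dD^2+1)(dD^4-1)}{dD^2(D^2-1)}\;}\tag{2}$$

The length found in Ref. [6] is instead given by

$$e^{-1/\xi_{\rm 2D}}=\frac{dD^3-dD}{d^2D^4-1}.$$

We always have $\xi_{\rm bulk}<\xi_{\rm 2D}$. For large $D$, the inverse lengths are $\log(dD^2)+O(D^{-2})$ and $\log(dD)+O(D^{-2})$. For qubits, the values are as follows.

| $D$ | 2 | 3 | 4 | 8 |
|---|---|---|---|---|
| $\xi_{\rm 2D}$ | 0.603 | 0.525 | 0.467 | 0.359 |
| $\xi_{\rm bulk}$ | 0.444 | 0.338 | 0.286 | 0.206 |

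### B. Results inside the causal cone

The bulk remembers the axis along which it was generated. For two sites, the average correlations on the diagonal $x=y$ exceed those on the diagonal $x=-y$ by a factor exponential in $r$.

In a narrow wedge next to each axis, the decay remains exactly solvable and equals $e^{-|x-y|/\xi_{\rm bulk}}$ up to constants (Result 2). Within this wedge, correlations grow exponentially as the second site moves away from the axis, although its distance from the first site increases.

### C. Further discussion

There is no conflict with Ref. [6], because the limits of large distance and large depth do not commute. Every tensor in the first row receives a pure ancilla, and this lets correlations travel farther along that row than elsewhere. Two sites at depth $h$ can use this route at a cost exponential in $h$. The bulk law therefore holds up to distances proportional to $h$ and fails beyond a larger multiple of $h$ (Result 3).

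## IV. REDUCTION TO A CLASSICAL AUTOMATON

### A. The automaton

We place a spin $\eta_z\in\{0,1\}$ on every site and seed. Seeds take the value $1$ independently with probability $1/(D+1)$. Given the lower layers, the sites of a layer are independent, and $\eta_z=1$ with probability $p_k$, where

$$p_k=\frac{dq^k-1}{Z},\qquad k=\eta_{z_-}+\eta_{z_+}.\tag{3}$$

This probability equals $w_0+w_1(\eta_{z_-}+\eta_{z_+})+w_2\eta_{z_-}\eta_{z_+}$, with

$$w_0=\frac{d-1}{Z},\qquad w_1=\frac{d(q-1)}{Z},\qquad w_2=\frac{d(q-1)^2}{Z}.\tag{4}$$

Note that $w_0+2w_1+w_2=p_2<1/d$.

Since $p_0<p_1<p_2$, all spins can be realized as increasing functions of independent uniform variables. By Harris's inequality [14], any two increasing functions of the spins have nonnegative covariance.

Write $\eta_S=\prod_{z\in S}\eta_z$ and $\mu(S)=\mathbb E\eta_S$. For a set $S$ contained in the layers up to $t$, we define a backward step:

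- Each site of $S$ in layer $t$ is replaced by a subset of its parents. A subset of size $k$ has weight $w_k$.
- Each seed of $S$ in layer $t$ is deleted, with weight $1/(D+1)$.
- All other elements stay.

Let $K_t(S,T)$ be the total weight of the choices whose union is $T$. Then

$$\mathbb E[\eta_S\mid\text{layers below }t]=\sum_TK_t(S,T)\,\eta_T.\tag{5}$$

### B. Second moments

A *string of level $t$* is a product $P$ of Weyl operators on the physical legs of the layers up to $t$ and on the bonds that leave layer $t$. Its expectation $\langle P\rangle$ is taken in the state generated by these layers. Its *source* $s(P)$ is the set of sites and seeds that emit a leg on which $P$ is nontrivial.

**Proposition 1.** *Every string satisfies $\mathbb E|\langle P\rangle|^2=\mu(s(P))$.*

*Proof.* Let $P_z\ne\mathbb 1$ be a product of Weyl operators on the three legs emitted by a site $z$. The two-fold twirl in dimension $dq$ gives

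$$\mathbb E\big(V_z^\dagger P_zV_z\otimes V_z^\dagger P_z^\dagger V_z\big)=\frac{dq\,\mathbb F-\mathbb 1}{Z},$$

where $\mathbb F$ is the swap. Hence the coefficients of $V_z^\dagger P_zV_z$ in the Weyl basis of the incoming bonds are orthogonal in $L^2$. Their second moment is $(d-1)/Z$ for the identity and $d/Z$ otherwise. Each bond has $q-1$ nontrivial Weyl operators, which produces the weights (4).

At a seed, a nontrivial Weyl operator gives a scalar with second moment $1/(D+1)$. The identity is always mapped to the identity.

Pulling $P$ back through layer $t$ therefore gives $\langle P\rangle=\sum_Q\alpha(P,Q)\langle Q\rangle$, where $Q$ runs over strings of level $t-1$. The coefficients are independent of the lower layers and orthogonal for different $Q$. They satisfy

$$\sum_{Q:\,s(Q)=T}\mathbb E|\alpha(P,Q)|^2=K_t(s(P),T).\tag{6}$$

The claim follows from Eq. (5) by induction on $t$. ∎

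### C. Connected correlations

The average of Eq. (1) involves four copies of the state, so Proposition 1 does not compute it. The automaton nevertheless determines it up to constants. The next two statements hold at any distance from the hypersurface and are proved in Appendices A and B.

**Proposition 2.** *With constants that depend only on $d$, $D$, $|A|$, and $|B|$,*

$$\mathbb EN(A:B)\asymp\sum_{u\in A,\,v\in B}\operatorname{Cov}(\eta_u,\eta_v).$$

**Proposition 3.** *If $d<D^2$, then $\mathbb EI(u:v)\asymp\mathbb EN(u:v)$ for all distinct sites $u$ and $v$.*

## V. CORRELATIONS IN THE BULK

### A. The Ising chain

Define

$$M=\begin{pmatrix}1&a\\a&b\end{pmatrix},\qquad a=\sqrt{\frac{d-1}{d(dq^2-1)}},\qquad b=\frac1{dq}.$$

This is the transfer matrix of a ferromagnetic Ising chain in a field. Its determinant is

$$\det M=\frac{(q-1)(dq+1)}{dq(dq^2-1)}>0,$$

and its eigenvalues satisfy $\kappa_+>1$ and $0<\kappa_-<b$. Set $\lambda=\kappa_-/\kappa_+$. Then

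$$\lambda+2+\lambda^{-1}=\frac{(\operatorname{tr}M)^2}{\det M}=\frac{(dq+1)(dq^2-1)}{dq(q-1)},$$

so $\lambda=e^{-1/\xi_{\rm bulk}}$ by Eq. (2).

Let $\phi$ be the positive eigenvector of $M$. The Gibbs measure of the chain is the stationary, reversible Markov chain $(\zeta_n)_{n\in\mathbb Z}$ with transition matrix $\Pi_{ss'}=M_{ss'}\phi_{s'}/(\kappa_+\phi_s)$. Let $m=\mathbb E\zeta_0$. We will use

$$(\Pi^n)_{11}=m+(1-m)\lambda^n,\qquad m<\Pi_{11}<b.\tag{7}$$

A *staircase* is a finite lattice path with steps $(1,0)$ and $(0,-1)$. Each step raises the position by one.

**Proposition 4.** *The rule (3) has a stationary version $\bar\eta$ on $\mathbb Z^2$ that is invariant under translations and under exchange of the coordinates. Along every staircase, its spins have the law of consecutive spins of $\zeta$.*

*Proof.* We proceed in three steps.

*Step 1.* The odds $p_k/(1-p_k)$ for $k=0,1,2$ are

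$$\frac{d-1}{d(dq^2-1)}=a^2,\qquad\frac1{dq}=b,\qquad\frac{dq^2-1}{dq^2(d-1)}=\frac{b^2}{a^2}.$$

Given all other spins of $\zeta$, the odds for $\zeta_n=1$ are $M_{s1}M_{1s'}/(M_{s0}M_{0s'})$, where $s$ and $s'$ are the two neighbors. For $s+s'=0,1,2$, these are the same three numbers. Thus the rule (3) resamples a spin of $\zeta$ from its conditional law.

*Step 2.* Index the spins of two consecutive layers by position, and give them the law of $\zeta$. Replacing the older layer by the next one resamples every second spin. These spins are conditionally independent, so the law is preserved. Kolmogorov's extension theorem yields $\bar\eta$. Its symmetries follow from the shift invariance and reversibility of $\zeta$.

*Step 3.* Given a staircase, start from two consecutive layers below it. Finitely many sites above these layers lie weakly to the lower left of a site of the staircase. Generate them one at a time, in order of increasing layer, and let each overwrite the previous spin at its position.

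When a site is generated, the neighboring positions hold its parents. By Step 1, each update preserves the law of $\zeta$. At the end, each position visited by the staircase holds the spin of the staircase. ∎

### B. Estimating the decay of correlations

Define the normalized covariance

$$\gamma(x,y)=\frac{\operatorname{Cov}(\bar\eta_{(0,0)},\bar\eta_{(x,y)})}{m(1-m)} .$$

It satisfies $\gamma(x,y)=\gamma(y,x)=\gamma(-x,-y)$. If $xy\le0$, the two sites lie on a common staircase, so Proposition 4 gives

$$\gamma(x,y)=\lambda^{|x|+|y|}\qquad(xy\le0).\tag{8}$$

The next statement controls the effect of finite depth. It also shows that $\bar\eta$ is a limit of translates of $\eta$, so that Harris's inequality holds for $\bar\eta$. We write $\bar\mu(S)=\mathbb E\bar\eta_S$.

**Proposition 5.** *If all coordinates of all sites in $S$ are at least $h$, then $|\mu(S)-\bar\mu(S)|\le d^{-h}$.*

*Proof.* Apply the backward step to one element at a time, always choosing an element in the highest occupied layer. Stop after $h$ replacements or when the set is empty. No seed is processed, so the same expansion holds for $\mu$ and $\bar\mu$. The terms that end in the empty set agree. The others have total weight at most $p_2^h$, and both $\mu$ and $\bar\mu$ take values in $[0,1]$. ∎

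For two sites of depth at least $h$, it follows that

$$\big|\operatorname{Cov}(\eta_u,\eta_v)-m(1-m)\gamma(v-u)\big|\le3d^{-h}.\tag{9}$$

The causal cone is covered by the following statement, proved in Appendix C.

**Proposition 6.** *Let $x\ge y\ge0$ and $r=x+y$.*

*(a) It holds that $\binom rx w_1^r\le\gamma(x,y)\le C(4w_1)^r$.*

*(b) It holds that $\gamma(x,y)\le\lambda^{x-y}$. If $y\le\lambda^2x/2$, then also $\gamma(x,y)\ge\frac12\lambda^{x-y}$.*

Taking $(x,y)=(1,0)$ gives $w_1\le\lambda$. Together with Eq. (4) and $\lambda<b$, this yields

$$\frac{3}{4dq}\le\frac{q-1}{dq^2}\le w_1\le\lambda<\frac1{dq}.\tag{10}$$

Since $e^{-1/\xi_{\rm 2D}}=Dw_1$, Eq. (10) proves the comparison of the two lengths stated in Sec. III A.

### C. The bulk correlation length

**Result 1.** *Let $d,D\ge2$, and fix finite nonempty shapes $A_0,B_0\subset\mathbb Z^2$. Let $A=A_0+z$ and $B=B_0+z+(x,y)$ be disjoint and lie in the bulk. If $xy\le0$, then*

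$$\mathbb EN(A:B)\asymp\exp\Big(-\frac{|x|+|y|}{\xi_{\rm bulk}}\Big),$$

*with $\xi_{\rm bulk}$ given by Eq. (2).*

*Proof.* We proceed in two steps.

*Step 1.* We remove the boundary. By Eq. (8), Proposition 6(a), and Eq. (10), every pair $u\in A$, $v\in B$ has $\gamma(v-u)\ge(2dq)^{-R}$. Moreover, $m(1-m)\ge w_0/2\ge1/(4dq^2)$.

In the bulk we have $d^{-h}\le(2dq)^{-R-3}$. The error in Eq. (9) is therefore less than half of the main term. Proposition 2 now gives, for any subsystems in the bulk,

$$\mathbb EN(A:B)\asymp\sum_{u\in A,\,v\in B}\gamma(v-u).\tag{11}$$

*Step 2.* We evaluate the sum. Each displacement $v-u=(x',y')$ differs from $(x,y)$ by a bounded vector, so $|x'-y'|=r+O(1)$. If $x'y'\le0$, Eq. (8) applies. Otherwise $\min(|x'|,|y'|)$ is bounded, and both bounds of Proposition 6(b) apply once $r$ is large.

In either case $\gamma(v-u)\asymp\lambda^r$. The finitely many remaining displacements affect only the constants, because $\gamma>0$. ∎

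**Result 2.** *Let $u$ and $v=u+(x,y)$ be distinct sites in the bulk, with $x\ge y\ge0$ and $r=x+y$. Then*

$$c\binom rx w_1^r\le\mathbb EN(u:v)\le C\min\big\{(4w_1)^r,\ \lambda^{x-y}\big\}.$$

*If $y\le\lambda^2x/2$, then $\mathbb EN(u:v)\asymp e^{-(x-y)/\xi_{\rm bulk}}$.*

*Proof.* Combine Eq. (11) with Proposition 6. ∎

On the diagonal $x=y$, the lower bound is at least $c(2w_1)^r/(r+1)$. By Eq. (10), this exceeds the value on the other diagonal by a factor of at least $c(3/2)^r/(r+1)$.

Reference [6] also studies the Rényi-2 mutual information with each purity replaced by its average. For that quantity we obtain the prefactor as well. Proposition 1 gives

$$\mathbb E\operatorname{tr}\varrho_A^2=d^{-|A|}\,\mathbb E\prod_{z\in A}\big[1+(d^2-1)\eta_z\big].$$

For two sites with $xy\le0$, Proposition 5 and Eq. (8) then show that

$$\lim_{h\to\infty}\log\frac{\mathbb E\operatorname{tr}\varrho_{uv}^2}{\mathbb E\operatorname{tr}\varrho_u^2\;\mathbb E\operatorname{tr}\varrho_v^2}=\log\Big(1+\frac{(d^2-1)^2\,m(1-m)}{[1+(d^2-1)m]^2}\,e^{-r/\xi_{\rm bulk}}\Big).$$

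### D. The surface contribution

**Result 3.** *Let $u=(i,h)$ and $v=(i+r,h)$ with $i\ge h\ge1$ and $r\ge1$. Then*

$$c\,w_1^{2h}\,e^{-r/\xi_{\rm 2D}}\le\mathbb EN(u:v)\le C\big(e^{-r/\xi_{\rm bulk}}+d^{-h}\big).$$

*Proof.* By Proposition 2, it suffices to bound $\operatorname{Cov}(\eta_u,\eta_v)$. The upper bound follows from Eqs. (8) and (9).

Suppose that a site $z'$ is not weakly to the upper right of a site $z$. Then we may average over the update at $z$, and Harris's inequality gives

$$\operatorname{Cov}(\eta_{z'},\eta_z)\ge w_1\operatorname{Cov}(\eta_{z'},\eta_{z_+}).$$

We use this to move first $v$ and then $u$ down to the first row, at the cost of a factor $w_1^{2h-2}$.

Each site of the first row has an independent seed as its lower parent. This row is therefore a two-state Markov chain with second eigenvalue

$$w_1+\frac{w_2}{D+1}=Dw_1=e^{-1/\xi_{\rm 2D}}.$$

Its spins have variance at least $w_0/2$, which proves the lower bound. ∎

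The lower bound exceeds the bulk law exponentially once $r/h$ is sufficiently large. A depth proportional to the separation, as in Definition 1, is thus necessary.

Proposition 3 carries all three results over to the mutual information.

**Corollary 1.** *If $d<D^2$ and the subsystems are single sites, Results 1–3 hold with $I$ in place of $N$. This includes qubits for every $D\ge2$.*

## VI. CONCLUSION

Random isoTNS have two average correlation lengths along the lattice axes. The length $\xi_{\rm 2D}$ belongs to the orthogonality hypersurface. The bulk has the shorter length (2), which is that of an Ising chain in a field and governs every direction outside the causal cone. The exact solution comes from one identity: the odds of the three transition probabilities (3) form a geometric progression.

Several questions remain open. Inside the causal cone and away from the two solvable wedges, we have determined the decay factor per lattice step only up to a bounded ratio. We have located the crossover to the surface regime only up to a constant factor in $r/h$. Our upper bound on the von Neumann mutual information covers only single sites with $d<D^2$. Finally, it would be interesting to know whether the anisotropy found here is related to the dependence of variational isoTNS on the orientation of their isometries [15].

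## APPENDIX A: PROOF OF PROPOSITION 2

We pull two strings back until they first act on the same tensor. Up to that point, only second moments enter. The following lemma rules out cancellations at the tensor where they meet.

**Lemma 1.** *Let $f_j(U)=\operatorname{tr}(X_jU^\dagger Y_jU)$ for $j=0,1,2$, where $U\in U(dq)$ is Haar distributed and the $Y_j$ are traceless. Then*

$$\mathbb E|f_0-f_1f_2|^2\ge c\,\mathbb E|f_0|^2 ,$$

*where $c>0$ depends only on $dq$.*

*Proof.* Subtracting a multiple of the identity from $X_j$ does not change $f_j$, so we take the $X_j$ traceless. Write $U=U_1\operatorname{diag}(e^{i\varphi},1,\dots,1)U_2$, with independent Haar unitaries $U_1,U_2$ and a uniform angle $\varphi$. Each $f_j$ is a trigonometric polynomial of degree at most one in $\varphi$. Its coefficient of $e^{i\varphi}$ is

$$\hat f_j=\sum_{k\ge2}(U_2X_jU_2^\dagger)_{1k}\,(U_1^\dagger Y_jU_1)_{k1}.$$

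If $X_j$ and $Y_j$ are nonzero, they are not scalar. We can then choose $U_1$ and $U_2$ so that both vectors in this sum are nonzero. Rotating one of them in the last $dq-1$ coordinates makes the sum nonzero.

Thus $\hat f_j$ is a nonzero real-analytic function on the connected manifold $U(dq)^2$, and a product of two such functions is nonzero. Compactness and homogeneity give

$$\mathbb E|\hat f_1\hat f_2|^2\ge c'\prod_{j=1,2}\|X_j\|_2^2\|Y_j\|_2^2\ge c'\,\mathbb E|f_1f_2|^2 .$$

The product $\hat f_1\hat f_2$ is the coefficient of $e^{2i\varphi}$ in $f_1f_2-f_0$. By Parseval's identity, $\mathbb E|f_0-f_1f_2|^2\ge c'\,\mathbb E|f_1f_2|^2$. The triangle inequality in $L^2$ proves the claim with $c=(1+c'^{-1/2})^{-2}$. ∎

*Proof of Proposition 2.* Define

$$\Gamma(P,P')=\mathbb E\big|\langle PP'\rangle-\langle P\rangle\langle P'\rangle\big|^2,\qquad G(S,S')=\operatorname{Cov}(\eta_S,\eta_{S'}).$$

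Fix strings $P$ on $A$ and $P'$ on $B$, with sources $S$ and $S'$. Regard them as strings of a common level $t_0$. We split the proof into four steps.

*Step 1. Expansion in histories.* Suppose that two strings of level $t$ have disjoint sources. They are pulled back through different tensors, so

$$\langle PP'\rangle-\langle P\rangle\langle P'\rangle=\sum_{Q,Q'}\alpha(P,Q)\,\alpha(P',Q')\big(\langle QQ'\rangle-\langle Q\rangle\langle Q'\rangle\big).$$

The strings $Q$ and $Q'$ act on disjoint legs, and the two families of coefficients are independent. By orthogonality,

$$\Gamma(P,P')=\sum_{Q,Q'}\mathbb E|\alpha(P,Q)|^2\;\mathbb E|\alpha(P',Q')|^2\;\Gamma(Q,Q').$$

For disjoint sets, Eq. (5) gives the parallel recursion

$$G(S,S')=\sum_{T,T'}K_t(S,T)\,K_t(S',T')\,G(T,T').$$

We iterate both recursions until the sources intersect. Pairs that never intersect end as two empty sets and contribute zero.

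A *history* is a sequence $(S_t,S'_t)$ with $t=t_0,t_0-1,\dots,\tau$ that starts at $(S,S')$, first intersects at level $\tau$, and has positive weight

$$W=\prod_{t>\tau}K_t(S_t,S_{t-1})\,K_t(S'_t,S'_{t-1}).$$

Summing over histories, we set

$$\Sigma=\sum W,\qquad\Sigma^*=\sum W\,\mu(S_\tau\cup S'_\tau).$$

*Step 2. Estimates at the intersection.* Let $z\in S_\tau\cap S'_\tau$. It lies in layer $\tau$. It is not a seed, because a seed has only one child and the sets would have met earlier.

We have $\mu(S'_\tau)\le p_2\,\mu(S'_\tau\setminus\{z\})$ and $p_2<1/2$. Harris's inequality then gives

$$\mu(S_\tau\cup S'_\tau)\ge\mu(S_\tau)\,\mu(S'_\tau\setminus\{z\})\ge2\mu(S_\tau)\,\mu(S'_\tau).$$

Therefore

$$\tfrac12\Sigma^*\le G(S,S')\le\Sigma^*.\tag{A1}$$

The corresponding strings $Q$ and $Q'$ act nontrivially on disjoint legs emitted by $z$. As functions of $U_z$, the expectations $\langle QQ'\rangle$, $\langle Q\rangle$, and $\langle Q'\rangle$ thus have the form required in Lemma 1. Together with Proposition 1, the lemma gives $\Gamma(Q,Q')\ge c\,\mu(S_\tau\cup S'_\tau)$. Trivially, $\Gamma(Q,Q')\le4$. By Eq. (6),

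$$c\,\Sigma^*\le\Gamma(P,P')\le4\Sigma.\tag{A2}$$

*Step 3. Proof that $\Sigma\le C\Sigma^*$.* Choose an integer $k\ge|A|+|B|$ with $2^{-k}\le w_1^2/2$. Call level $t$ of a history *thin* if the numbers of elements of $S_t$ and $S'_t$ in layer $t$ add up to at most $k$. Level $t_0$ is thin.

Let $\tau+\ell$ be the lowest thin level, and let $\pi$ be the part of the history down to that level. The last two sets of $\pi$ have at most $2k$ elements in total, since their elements in lower layers belong to $A\cup B$.

Fix a pair $(\pi,\ell)$ that occurs in this way. The choices of a single element have total weight at most $1/2$. A step from a level that is not thin therefore has total weight at most $2^{-k}$. Hence the continuations of $\pi$ with this value of $\ell$ have total weight at most $2^{-k(\ell-1)}$.

Pick one such continuation and a site $z$ of its final intersection. In each of the two sequences of sets, trace $z$ upward, from parent to child, to an element of the last set of $\pi$. This gives two chains with at most $\ell$ steps each.

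We now prune the continuation. Each site of a chain other than $z$ selects only the next site of that chain. Every other element is deleted when its layer is processed. The new sets are subsets of the old ones and still meet at $z$. We thus obtain a history that ends exactly $\ell$ steps after $\pi$.

Each chain step has weight $w_1$, each deletion has weight at least $w_0$, and $\mu(T)\ge w_0^{|T|}$ for every $T$. The pruned history therefore contributes at least $W(\pi)\,w_1^{2\ell}w_0^{2k}$ to $\Sigma^*$, where $W(\pi)$ is the weight of $\pi$.

For fixed $\ell$, different $\pi$ give different pruned histories, since $\pi$ is recovered by removing the last $\ell$ steps. Consequently,

$$\Sigma\le\sum_{\ell\ge0}2^{-k(\ell-1)}w_1^{-2\ell}w_0^{-2k}\,\Sigma^*\le2^{k+1}w_0^{-2k}\,\Sigma^* .$$

With Eqs. (A1) and (A2), this proves $\Gamma(P,P')\asymp G(S,S')$.

*Step 4. Summation over strings.* By Eq. (1),

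$$\mathbb EN(A:B)\asymp\sum_{S\subseteq A,\,S'\subseteq B}G(S,S').$$

All terms are nonnegative, and the singletons give the lower bound.

For the upper bound we follow Newman [16]. The function $\sum_{u\in S}\eta_u-\eta_S$ is increasing. Two applications of Harris's inequality therefore give $G(S,S')\le\sum_{u\in S,\,v\in S'}\operatorname{Cov}(\eta_u,\eta_v)$. ∎

## APPENDIX B: PROOF OF PROPOSITION 3

Pinsker's inequality and $\|\cdot\|_1\ge\|\cdot\|_2$ give $I\ge N/2$. We prove the converse bound on the averages in three steps.

*Step 1.* Let $\omega=\varrho_u\otimes\varrho_v$. The relative entropy is at most the Petz–Rényi divergence of order two, so

$$I\le\log\operatorname{tr}(\varrho_{uv}^2\omega^{-1})\le\operatorname{tr}\big[(\varrho_{uv}-\omega)^2\omega^{-1}\big]\le N\operatorname{tr}\varrho_u^{-1}\operatorname{tr}\varrho_v^{-1}.$$

The inverses exist almost surely by the next step.

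*Step 2.* Let $\mathbb E_z$ denote the average over $U_z$ alone. The state on the incoming bonds of $z$ does not depend on $U_z$. Decomposing it into pure states writes $\varrho_z$ as a mixture of marginals of Haar-random vectors in $\mathbb C^d\otimes\mathbb C^q$.

Such a marginal has the law of $X/\operatorname{tr}X$, where $X$ is a $d\times d$ complex Wishart matrix with $q$ degrees of freedom. The trace is independent of $X/\operatorname{tr}X$. We have $\mathbb E(\operatorname{tr}X)^{-1}=1/(dq-1)$ and, for $d<q$, $\mathbb E\operatorname{tr}X^{-1}=d/(q-d)$. Since $\varrho\mapsto\operatorname{tr}\varrho^{-1}$ is convex,

$$\mathbb E_z\operatorname{tr}\varrho_z^{-1}\le\frac{d(dq-1)}{q-d}.$$

*Step 3.* Let $F$ be a nonnegative function of $U_z$ that is a polynomial of degree at most eight in the entries of $U_z$ and their conjugates. Such polynomials lie in a fixed finite-dimensional space, so $\sup F\le C\,\mathbb E_zF$. By Step 2,

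$$\mathbb E_z\big(F\operatorname{tr}\varrho_z^{-1}\big)\le C\,\mathbb E_zF .$$

Label the sites so that the layer of $v$ is at least that of $u$. Then $\varrho_u$ does not depend on $U_v$. Apply the last inequality first with $z=v$ and $F=N$, and then with $z=u$ and $F=\mathbb E_vN$. By Step 1, $\mathbb EI\le C\,\mathbb EN$. ∎

## APPENDIX C: PROOF OF PROPOSITION 6

All sets in this appendix lie in a single layer of $\mathbb Z^2$, and $K$ denotes the backward step. Let $v=(x,y)$, and let $0$ denote the origin. Applying Eq. (5) $r$ times gives

$$m(1-m)\gamma(x,y)=\sum_{S\ne\emptyset}K^r(\{v\},S)\operatorname{Cov}(\bar\eta_0,\bar\eta_S),\tag{C1}$$

where $S$ lies in layer zero. All terms are nonnegative.

*Step 1. Lower bound in (a).* Keep only the sequences of singletons that end at the origin. There are $\binom rx$ of them, each with weight $w_1^r$.

*Step 2. Upper bound in (a).* Let $\theta=1/(q-1)$. By Eq. (7) and $b<\theta$,

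$$\operatorname{Cov}(\bar\eta_0,\bar\eta_S)\le\bar\mu(S)\le\theta^{|S|}.$$

For independent Bernoulli variables $\sigma_z$ with mean $\theta$, we have

$$\sum_TK(S,T)\,\theta^{|T|}=\mathbb E\prod_{z\in S}p_{\sigma_{z_-}+\sigma_{z_+}} .$$

The right-hand side factorizes over the maximal runs of consecutive sites of $S$ in its layer. We have $p_k\le q^k/(dq^2)$, $\mathbb Eq^\sigma=2$, and $\mathbb Eq^{2\sigma}=q+2$. A run of $n$ sites thus contributes at most

$$\frac{4(q+2)^{n-1}}{(dq^2)^n}=\theta^n\,\frac{4(q-1)}{dq^2}\Big[\frac{(q+2)(q-1)}{dq^2}\Big]^{n-1}\le4w_1\theta^n .$$

Since $4w_1<1$, every nonempty $S$ satisfies $\sum_TK(S,T)\theta^{|T|}\le4w_1\theta^{|S|}$. Iterating this bound in Eq. (C1) proves (a).

*Step 3. Upper bound in (b).* Let $\min S$ be the smallest position in $S$. Define

$$H(S)=\lambda^{\min S}\,\bar\mu(S),\qquad H(\emptyset)=0 .$$

Let $o$ be a site of position $n\le\min S$, in the layer of $S$ or an adjacent one. Proposition 4 and Eq. (7) give

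$$\operatorname{Cov}(\bar\eta_o,\bar\eta_S)=(1-m)\lambda^{-n}H(S).\tag{C2}$$

Choose $o$ in the layer below $S$, with position less than $\min S-1$. Equations (5) and (C2) then show that $\sum_TK(S,T)H(T)=H(S)$. Hence

$$\hat K(S,T)=K(S,T)\,\frac{H(T)}{H(S)}$$

is a Markov kernel on nonempty sets.

For $S$ in layer zero, we have $\operatorname{Cov}(\bar\eta_0,\bar\eta_S)\le(1-m)H(S)$. If $\min S\ge0$, this holds with equality by Eq. (C2). If $\min S<0$, it follows from $\operatorname{Cov}(\bar\eta_0,\bar\eta_S)\le(1-m)\bar\mu(S)$.

Let $\hat S_r$ be the state of the chain $\hat K$ after $r$ steps from $\{v\}$. Since $H(\{v\})=m\lambda^{x-y}$, Eq. (C1) yields

$$\lambda^{x-y}\Pr(\min\hat S_r\ge0)\le\gamma(x,y)\le\lambda^{x-y}.\tag{C3}$$

*Step 4. Lower bound in (b).* Consider one step of $\hat K$ from a set $S$ whose element of smallest position is $z$. The minimum decreases by one if $z$ selects $z_-$. Otherwise it increases by at least one.

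Fix the choices of the other elements and call their union $T$. All positions in $T$ are at least that of $z_+$. By Eq. (7) and $w_2\theta=w_1$,

$$w_1H(T\cup\{z_-\})\le\lambda^{-2}w_1H(T\cup\{z_+\}),$$

$$w_2H(T\cup\{z_-,z_+\})=\lambda^{-2}w_2(\Pi^2)_{11}H(T\cup\{z_+\})\le\lambda^{-2}w_1H(T\cup\{z_+\}).$$

Whatever the current set, the minimum therefore increases with probability at least $\varepsilon=\lambda^2/(2+\lambda^2)$. The number $J$ of increases in $r$ steps stochastically dominates a binomial variable with parameters $r$ and $\varepsilon$. Moreover,

$$\min\hat S_r\ge x-y-r+2J=2(J-y).$$

The condition $y\le\lambda^2x/2$ is equivalent to $y\le\varepsilon r$. A binomial variable is at least the integer part of its mean with probability at least $1/2$ [17]. Hence $\Pr(\min\hat S_r\ge0)\ge1/2$, and Eq. (C3) completes the proof. ∎
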